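# A SHARP STEP SIZE THRESHOLD FOR THE CONVERGENCE RATE OF BACKWARD PRODUCTS OVER MARKOVIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast backward products of invertible stochastic matrices $I+a_tB_{\theta_t}$ converge when $\theta_t$ is a finite ergodic Markov chain and the union graph has a spanning tree. Let $s_t$ be the accumulated step size, $\lambda$ the spectral gap of the mean generator, and $m$ the largest size of a Jordan block at the gap. The averaged dynamics predict a squared error of order $s_t^{2m-2}e^{-2\lambda s_t}$. Under the standard step size conditions we prove the lower bound $ce^{-2\lambda s_t}$, and we show that the prediction is correct for all networks with a given $m$ if and only if $\sum_t a_t^2s_t^{2m-2}<\infty$. For $a_t=t^{-\gamma}$ the threshold is $\gamma=1-1/(2m)$. Below it, if $m\ge2$ and an explicit switching coefficient is positive, the mean square error exceeds the prediction by a stretched exponential factor, whose exponent and constant we determine. For a class that includes de Bruijn networks with independent Markovian link failures, such a slowdown also occurs with probability one.

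**Key words.** backward product, consensus, convergence rate, Jordan block, lower bound, Markovian switch

**AMS subject classifications.** 93E15, 62L20, 60J10, 37H15

## 1. Introduction

Consensus algorithms with noisy measurements use decreasing step sizes, and their convergence is governed by backward products of stochastic matrices that approach the identity [9]. Huang, Li, and Zhang [10] considered

$$\Psi_t=(I+a_{t-1}B_{\theta_{t-1}})\cdots(I+a_{t_0}B_{\theta_{t_0}}),$$

where $\theta_t$ is an ergodic Markov chain and the union graph has a spanning tree. They proved that $\Psi_t$ tends to a matrix $\Psi_\infty$ with identical rows when $\sum a_t=\infty$ and $\sum a_t^2<\infty$. For $a_t=t^{-\gamma}$, their Theorem 7.2 bounds $E|\Psi_t-\Psi_\infty|^2$ by $O(t^{1-2\gamma})$ if $1/2<\gamma<1$, and by $O(t^{-\eta})$ with some $\eta\le1$ if $\gamma=1$. The proof reduces the second moment dynamics to an averaged system with a summable error.

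We ask how far this rate can be improved. The averaged equation $dX/ds=\bar BX$ suggests the answer

$$E|\Psi_t-\Psi_\infty|^2\asymp s_t^{2m-2}e^{-2\lambda s_t},\tag{1.1}$$

with $s_t,\lambda,m$ as in the abstract. For nonincreasing step sizes, an upper bound $Ce^{-cs_t}$ follows from the stability theorem of Durmus et al. [5]. Its constant $c$ comes from a Lyapunov equation, and the bound does not decide (1.1).

We show that square summability is not enough for (1.1). Under the assumptions of [10], relation (1.1) holds for all networks of $n\ge3$ agents exactly when $\sum a_t^2s_t^{2n-4}<\infty$. Thus, among the step sizes $t^{-\gamma}$ of [10], only $1/t$ gives the averaged rate on networks of every size. For $m\ge2$ and $1/2<\gamma<1-1/(2m)$, every network satisfies

$$\log E|\Psi_t-\Psi_\infty|^2=-2\lambda s_t+(c+o(1))\,t^{1-2m\gamma/(2m-1)}$$

with an explicit $c\ge0$, and we give examples with $c>0$ for every such $m$. These results concern the backward products, not the additive noise error of the algorithm.

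Jordan blocks are not generic, but they arise when a network is optimized. Networks whose nonzero Laplacian eigenvalues all coincide are the most synchronizable, and they are nondiagonalizable unless some node transmits to all others [13]. De Bruijn networks, which give the fastest averaging under a degree constraint [3], are of this kind. With Markovian link failures their threshold turns out to be $1-1/(2\log_2n)$.

The closest earlier work concerns noise of constant small intensity. Pinsky and Wihstutz [14] found that Lyapunov exponents of nilpotent Itô systems scale as a fractional power of the intensity. Derrida and Gardner [4] and Sadel and Schulz-Baldes [15] analyzed this effect for $2\times2$ transfer matrices at a band edge. The fractional scaling, and the change of scale in section 7, come from that work. Our contributions are the series test for arbitrary step sizes, the second moment constant for a general mean generator under Markovian switching, and the sample path law with decreasing step sizes.

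We use correctors of a kind standard in stochastic approximation [1, 12]. Lemma 5.1 is a martingale version of Levinson-type asymptotic integration; see [2]. The lower bound in section 6 follows Chetaev's idea of using an indefinite Lyapunov function.

Throughout, $|\cdot|$ is the Frobenius norm, $\|X\|_2=(E|X|^2)^{1/2}$, $1_n$ is the vector of ones, and $J=1_n1_n^T/n$. The symbol $\preceq$ denotes the semidefinite order. Positive constants $c,C$ may change from line to line. We write $f_t\asymp g_t$ if $cg_t\le f_t\le Cg_t$ for all large $t$.

Section 2 defines the model and section 3 states the results. Section 4 puts the dynamics in martingale form. Sections 5–7 prove the three theorems, section 8 gives the examples, and section 9 lists what remains open.

## 2. The model and its parameters

**2.1. Backward products.** Let $\{\theta_t\}$ be a Markov chain on $\{1,\dots,N\}$ with transition matrix $(p_{lk})$, any initial distribution, and natural filtration $\mathcal F_t$. Let $B_1,\dots,B_N$ be $n\times n$ matrices, $n\ge2$, with zero row sums and nonnegative off-diagonal entries. The digraph of $B_l$ has an edge from $j$ to $i$ when $B_l(i,j)>0$. The assumptions of [10] are the following.

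(A1) $a_t\ge0$, $\sum_ta_t=\infty$, and $\sum_ta_t^2<\infty$.

(A2) The chain is irreducible and aperiodic. Its stationary distribution is denoted by $\pi$.

(A3) The union of the $N$ digraphs contains a spanning tree.

All our step sizes tend to zero. Fix $t_0\ge1$ with $a_t|B_l(i,i)|<1/2$ for all $t\ge t_0$ and all $l,i$. Put

$$\bar B=\sum_l\pi_lB_l,\qquad s_t=1+\sum_{k=t_0}^{t-1}a_k,\qquad \Delta_t=\Psi_t-\Psi_\infty .$$

*Remark 1.* For $t\ge t_0$, the matrices $I+a_tB_l$ and $I+a_t\bar B$ are stochastic and strictly diagonally dominant, hence invertible. A lower bound needs some such restriction, since a factor of rank one gives consensus in finite time.

Let the columns of $\Phi$ be an orthonormal basis of $1_n^\perp$. Then $A_l=\Phi^TB_l\Phi$ represents the action of $B_l$ modulo constant vectors, and

$$Z_t:=\Phi^T\Psi_t\Phi=(I+a_{t-1}A_{\theta_{t-1}})\cdots(I+a_{t_0}A_{\theta_{t_0}}),\qquad |Z_t|=|(I-J)\Psi_t|.$$

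The convex hulls of the rows of $\Psi_t$ are nested. Hence $E|Z_t|^2\to0$, which our upper bounds give in every case, implies that $\Psi_\infty$ exists almost surely. It equals $1_nw_t^T\Psi_t$ for a probability vector $w_t$. Since $\Delta_t=(I-1_nw_t^T)(I-J)\Psi_t$ and $(I-J)\Delta_t=(I-J)\Psi_t$,

$$|Z_t|\le|\Delta_t|\le(1+\sqrt n)|Z_t|.\tag{2.1}$$

**2.2. The parameters $\lambda$, $m$, and $r$.** By (A2)–(A3), the digraph of $\bar B$ has a spanning tree, so $\bar A=\sum_l\pi_lA_l$ is Hurwitz. Let $-\lambda$ be the largest real part of its eigenvalues and put $A=\bar A+\lambda I$.

Let $\mathrm i\omega_j$ be the distinct eigenvalues of $A$ on the imaginary axis, $\Pi_j$ their spectral projections, and $m$ the largest size of their Jordan blocks. With $K_j=(A-\mathrm i\omega_jI)^{m-1}\Pi_j$, uniformly for $u\ge0$,

$$e^{uA}=\frac{u^{m-1}}{(m-1)!}\sum_je^{\mathrm i\omega_ju}K_j+O\big((1+u)^{m-2}\big),\qquad c\le\frac{|e^{uA}|}{(1+u)^{m-1}}\le C.\tag{2.2}$$

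To measure the switching noise, set

$$\hat A_l=\sum_{k\ge0}E[A_{\theta_k}-\bar A\mid\theta_0=l],\qquad \Xi_{lk}=\hat A_k-\sum_{k'}p_{lk'}\hat A_{k'}.$$

Define the following order preserving linear maps on real symmetric matrices:

$$\mathcal S_l(X)=\sum_kp_{lk}\Xi_{lk}^TX\Xi_{lk},\qquad \mathcal S=\sum_l\pi_l\mathcal S_l,\qquad \mathcal K(X)=\sum_jK_j^*XK_j .$$

The *switching coefficient* $r$ is the spectral radius of $\mathcal S\mathcal K$. It does not depend on the coordinates used modulo constant vectors.

Suppose that only one $K_j$ is nonzero and that it has rank one, say $K_j=v\ell^T$. The sums $\sum_{t<T}(A_{\theta_t}-\bar A)$ and $\sum_{t<T}\Xi_{\theta_t\theta_{t+1}}$ differ by a bounded term, and the latter is a martingale. Therefore

$$\sigma^2(y):=y^T\mathcal S(\ell\ell^T)y=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t<T}\ell^TA_{\theta_t}y,\qquad r=\sigma^2(v).\tag{2.3}$$

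## 3. Lower bounds and the step size threshold

Put $\nu=2m-1$ and $\gamma_m=1-1/(2m)$. The first theorem needs no monotonicity of the step sizes.

**THEOREM 3.1.** *Assume* (A1)–(A3).

(i) *Almost surely $\liminf_te^{\lambda s_t}|\Delta_t|>0$. Moreover,*

$$ce^{-2\lambda s_t}\le E|\Delta_t|^2\le C\exp\big(-2\lambda s_t+Cs_t^{1-1/\nu}\big).$$

(ii) *If*

$$\sum_ta_t^2s_t^{2m-2}<\infty,\tag{3.1}$$

*then* (1.1) *holds, and almost surely $|\Delta_t|\asymp s_t^{m-1}e^{-\lambda s_t}$ with random constants.*

(iii) *If* (3.1) *fails, the $\theta_t$ are i.i.d., and $r>0$, then $s_t^{2-2m}e^{2\lambda s_t}E|\Delta_t|^2\to\infty$.*

For $a_t=t^{-\gamma}$ with $\gamma\le1$, condition (3.1) means $\gamma>\gamma_m$. For $0<\gamma<\gamma_m$ define

$$\kappa_t=\frac{t^{1-\gamma/\gamma_m}}{1-\gamma/\gamma_m}.$$

**THEOREM 3.2.** *Assume* (A2)–(A3), *$m\ge2$, and $a_t=t^{-\gamma}$ with $0<\gamma<\gamma_m$. If $r>0$ or $\gamma>1/2$, then*

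$$\log E|\Delta_t|^2=-2\lambda s_t+(\mu_*+o(1))\kappa_t,\qquad \mu_*=\left[\binom{2m-2}{m-1}r\right]^{1/\nu}.$$

A large second moment could be caused by rare paths. For the following class of networks, the slowdown occurs on almost every path.

(A4) $A$ is nilpotent, $m\ge2$, $A^{m-1}=v\ell^T$ has rank one, and $\sigma^2(y)>0$ for all nonzero $y\in\ker A$.

This implies $r>0$, since $v\in\ker A$. Let $\chi_m$ be the top Lyapunov exponent of the Itô system

$$dz_k=z_{k+1}\,du\quad(1\le k<m),\qquad dz_m=z_1\,dW,\tag{3.2}$$

where $W$ is a standard Brownian motion.

**THEOREM 3.3.** *Assume* (A2)–(A4) *and $a_t=t^{-\gamma}$ with $0<\gamma<\gamma_m$. Then $\chi_m>0$, and with probability one*

$$\log|\Delta_t|=-\lambda s_t+\big(\chi_mr^{1/\nu}+o(1)\big)\kappa_t .$$

**COROLLARY 3.4.** *Assume* (A1). *Relation* (1.1) *holds for all networks satisfying* (A2)–(A3) *with a given $m$ if and only if* (3.1) *holds. It holds for all networks satisfying* (A2)–(A3) *with a given number $n\ge3$ of agents if and only if $\sum_ta_t^2s_t^{2n-4}<\infty$.*

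The corollary is proved in section 8.1. That section also shows that the power $1-1/\nu$ in Theorem 3.1(i) cannot be lowered for any $m\ge2$.

## 4. A martingale form of the dynamics

Choose $\delta\in(0,1)$ such that the $k$-step transition probabilities are within $C\delta^k$ of $\pi$. Put $b_t=\sum_{k\ge0}\delta^ka_{t+k}$. By the Cauchy–Schwarz inequality and the monotonicity of $s_t$,

$$\sum_{t\ge t_0}b_t^2s_t^\alpha\le(1-\delta)^{-2}\sum_{t\ge t_0}a_t^2s_t^\alpha,\qquad\alpha\ge0.\tag{4.1}$$

**LEMMA 4.1.** *Assume* (A2)–(A3) *and $a_t\to0$. There are $t_1$ and adapted invertible matrices $Y_t$, $t\ge t_1$, with $|Y_t|\asymp e^{\lambda s_t}|Z_t|$ and*

$$Y_{t+1}=(e^{a_tA}+\xi_{t+1}+R_{t+1})Y_t.\tag{4.2}$$

*Here $\xi_{t+1},R_{t+1}$ are functions of $(t,\theta_t,\theta_{t+1})$, and*

$$E[\xi_{t+1}\mid\mathcal F_t]=0,\qquad|\xi_{t+1}|\le Cb_t,\qquad|R_{t+1}|\le Cb_t^2.\tag{4.3}$$

*All constants are deterministic. If $a_t=t^{-\gamma}$ with $0<\gamma\le1$, one may take $\xi_{t+1}=a_t\Xi_{\theta_t\theta_{t+1}}$ and $R_{t+1}=O(a_t^2)$.*

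*Proof.* Let

$$U_t=\sum_{k\ge0}a_{t+k}E[A_{\theta_{t+k}}-\bar A\mid\theta_t].$$

Then $|U_t|\le Cb_t\to0$ and $U_t=a_t(A_{\theta_t}-\bar A)+E[U_{t+1}\mid\mathcal F_t]$. Choose $t_1\ge t_0$ so that $|U_t|\le1/2$ for $t\ge t_1$, and set

$$Y_t=e^{\lambda s_t}(I+U_t)Z_t,\qquad\xi_{t+1}=U_{t+1}-E[U_{t+1}\mid\mathcal F_t].$$

Since $a_t\le b_t$ and $b_{t+1}\le b_t/\delta$,

$$e^{\lambda a_t}(I+U_{t+1})(I+a_tA_{\theta_t})(I+U_t)^{-1}=I+a_tA+\xi_{t+1}+O(b_t^2).$$

This gives (4.2)–(4.3).

For power step sizes, $b_t=O(a_t)$ and $|a_{t+k}-a_t|\le ka_t^2$. Hence $U_t=a_t\hat A_{\theta_t}+O(a_t^2)$, and $\xi_{t+1}-a_t\Xi_{\theta_t\theta_{t+1}}$ can be moved into $R_{t+1}$. ∎

Write $Y_{t,\tau}=Y_tY_\tau^{-1}$. For fixed $\tau$ the matrix $Y_\tau$ takes finitely many values. Together with (2.1), this gives

$$|Y_{t,\tau}|\asymp|Y_t|\asymp e^{\lambda s_t}|\Delta_t|\tag{4.4}$$

with deterministic constants. We may therefore start (4.2) at any late time.

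## 5. The series test

**LEMMA 5.1.** *Let $A$ be any real matrix whose eigenvalues have largest real part zero, and let $m$ be the largest size of its Jordan blocks on the imaginary axis. Suppose that adapted invertible matrices $Y_t$ satisfy* (4.2)–(4.3) *and that $\sum_tb_t^2s_t^{2m-2}<\infty$. Then $\|Y_t\|_2\asymp s_t^{m-1}$, and almost surely $|Y_t|\asymp s_t^{m-1}$.*

*Proof.* Fix $\tau$ and put

$$g_t=(1+s_t-s_\tau)^{m-1}\le s_t^{m-1},\qquad e_\tau^2=\sum_{t\ge\tau}b_t^2s_t^{2m-2}.$$

Variation of constants gives

$$Y_{T,\tau}=e^{(s_T-s_\tau)A}+\Sigma_T,\qquad\Sigma_T=\sum_{t=\tau}^{T-1}e^{(s_T-s_{t+1})A}(\xi_{t+1}+R_{t+1})Y_{t,\tau}.\tag{5.1}$$

The matrix $e^{uA}$ is a finite sum of constant matrices times functions $e^{\mathrm i\omega u}u^ke^{-\alpha u}$, where $\alpha>0$, or $\alpha=0$ and $k<m$. On $[0,s_T-s_\tau]$, each factor $u^ke^{-\alpha u}$ has supremum and total variation at most $Cg_T$. Summation by parts yields

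$$\frac{|\Sigma_T|}{g_T}\le C\sum_\omega\max_{T'\le T}\Big|\sum_{t=\tau}^{T'-1}e^{-\mathrm i\omega s_{t+1}}\xi_{t+1}Y_{t,\tau}\Big|+C\sum_{t=\tau}^{T-1}b_t^2|Y_{t,\tau}|.$$

Let $d_T=\big\|\max_{\tau\le t\le T}|\Sigma_t|/g_t\big\|_2$, which is finite. For $t\le T$ we have $\|Y_{t,\tau}\|_2\le(C+d_T)g_t$. Doob's inequality now gives

$$d_T\le C(e_\tau+e_\tau^2)(1+d_T),$$

with $C$ independent of $\tau$ and $T$. Thus $\sup_Td_T\le Ce_\tau$ for large $\tau$, which proves the upper bound in $L^2$.

By (2.2), (5.1), and Chebyshev's inequality, $|Y_{T,\tau}|\asymp g_T$ outside an event of probability at most $Ce_\tau^2$. Since $Y_\tau$ is invertible and $e_\tau\to0$, the almost sure assertion follows. Fatou's lemma then gives the lower bound in $L^2$. ∎

*Proof of Theorem 3.1.* Part (ii) follows from (4.1), (4.4), and Lemma 5.1.

*Step 1. The lower bounds in* (i). Let $d$ be the number of eigenvalues of $A$ on the imaginary axis, counted with multiplicity. The $d$th exterior power satisfies $\wedge^d(I+X)=I+X^{[d]}+O(|X|^2)$ for bounded $X$, where $X^{[d]}$ is linear in $X$. Hence $\wedge^dY_t$ satisfies (4.2)–(4.3) with $A^{[d]}$ in place of $A$.

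The eigenvalues of $A^{[d]}$ are the sums of $d$ eigenvalues of $A$ with distinct indices. Those on the imaginary axis sum to zero because $A$ is real, and every other sum has negative real part. Lemma 5.1 therefore applies with block size one. It gives $|\wedge^dY_t|\asymp1$ almost surely.

Since $|\wedge^dY_t|\le C|Y_t|^d$, we obtain $\liminf_t|Y_t|>0$. Fatou's lemma gives the mean square bound.

*Step 2. The upper bound in* (i). For $0<\eta\le1$ we have $|e^{uA}|\le C\eta^{1-m}e^{\eta u}$. Put $f_t=e^{-\eta s_t}\|Y_{t,t_1}\|_2$. In (5.1), use orthogonality for the martingale terms and the Cauchy–Schwarz inequality for the others. As $\sum b_t^2<\infty$, this gives

$$f_T^2\le C\eta^{2-2m}\Big(1+\sum_{t<T}b_t^2f_t^2\Big).$$

By Gronwall's inequality,

$$E|Y_T|^2\le C\eta^{2-2m}\exp\big(2\eta s_T+C\eta^{2-2m}\big).$$

Take $\eta=s_T^{-1/\nu}$.

*Step 3. Part* (iii). Put $\tilde A_t=A_{\theta_t}-\bar A$. In the i.i.d. case, $\mathcal S(X)=E[\tilde A_t^TX\tilde A_t]$. Since $r>0$, the map $\mathcal K\mathcal S\mathcal K$ is nonzero. Hence $E|K_i\tilde A_tK_j|^2>0$ for some $i,j$.

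Expand $Z_T$ as a multilinear polynomial in the independent centered matrices $\tilde A_t$. Terms with different sets of time indices are orthogonal. Keeping only the linear terms gives

$$E|Z_T|^2\ge\sum_{t=t_0}^{T-1}a_t^2E|\Gamma_{T,t+1}\tilde A_t\Gamma_{t,t_0}|^2,\qquad\Gamma_{T,t}=\prod_{k=t}^{T-1}(I+a_k\bar A).$$

By (A1) and Remark 1, the matrices $\Gamma_{T,t}e^{-(s_T-s_t)\bar A}$ and their inverses are uniformly bounded. They commute with $\bar A$, so

$$e^{2\lambda s_T}E|Z_T|^2\ge c\sum_{t=t_0}^{T-1}a_t^2E\big|\Pi_ie^{(s_T-s_{t+1})A}\tilde A_te^{(s_t-1)A}\Pi_j\big|^2.$$

Divide by $s_T^{2m-2}$ and let $T\to\infty$. By (2.2), the $t$th term tends to a positive constant times $a_t^2E|K_i\tilde A_te^{(s_t-1)A}\Pi_j|^2$. By (2.2) again, this is at least $ca_t^2s_t^{2m-2}$ for large $t$. Fatou's lemma for series completes the proof. ∎

## 6. The second moment below the threshold

In this section and the next, $m\ge2$ and $a_t=t^{-\gamma}$ with $0<\gamma<\gamma_m$. We use (4.2) with $\xi_{t+1}=a_t\Xi_{\theta_t\theta_{t+1}}$. Put

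$$\epsilon_t=a_t^{1/\nu},\qquad h_t=a_t\epsilon_t=t^{-\gamma/\gamma_m}.$$

Then

$$\sum_{k<t}h_k\sim\kappa_t,\qquad a_t=o(\epsilon_t),\qquad 1/t=o(h_t),\qquad \log t=o(\kappa_t).$$

Let $\epsilon(s)=\epsilon_t$ on $[s_t,s_{t+1})$. For $\mu>0$ and $Q\succ0$ define

$$L_t=\int_0^\infty\exp\Big(-\mu\int_{s_t}^{s_t+u}\epsilon(s)\,ds\Big)e^{uA^T}Qe^{uA}\,du.$$

Also put $c_m=\binom{2m-2}{m-1}$ and $\mathcal T_\mu=c_m\mu^{-\nu}\mathcal S\mathcal K$. The spectral radius of $\mathcal T_\mu$ is $(\mu_*/\mu)^\nu$.

**LEMMA 6.1.** *We have $L_t\succeq cI$, $\;a_tL_t\to\bar L:=c_m\mu^{-\nu}\mathcal K(Q)$, and*

$$e^{a_tA^T}L_{t+1}e^{a_tA}=e^{\mu h_t}L_t-a_tQ+O(a_t^2).\tag{6.1}$$

*Proof.* Restricting the integral to $[0,1]$ gives the first assertion. Splitting it at $u=a_t$ gives (6.1).

For the limit, substitute $u=x/\epsilon_t$ to obtain

$$a_tL_t=\int_0^\infty k_t(x)\,G_t(x)^TQG_t(x)\,dx,$$

where

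$$G_t(x)=\epsilon_t^{m-1}e^{xA/\epsilon_t},\qquad k_t(x)=\exp\Big(-\mu\int_0^x\frac{\epsilon(s_t+y/\epsilon_t)}{\epsilon_t}\,dy\Big).$$

We have $\epsilon(s)\sim((1-\gamma)s)^{-\beta}$ with $\beta=\gamma/(\nu(1-\gamma))<1$, so $s_t\epsilon_t\to\infty$. The ratio in the definition of $k_t$ therefore tends to one. For large $t$ it lies between $\frac12(1+y)^{-\beta}$ and $1$ for all $y$. Thus $k_t(x)\to e^{-\mu x}$ and $k_t(x)\le C\exp(-cx^{1-\beta})$.

By (2.2),

$$G_t(x)=\frac{x^{m-1}}{(m-1)!}\sum_je^{\mathrm i\omega_jx/\epsilon_t}K_j+O\big(\epsilon_t(1+x)^{m-2}\big).$$

Dominated convergence lets us discard the error term and replace $k_t$ by $e^{-\mu x}$. Products with different frequencies vanish in the limit by the Riemann–Lebesgue lemma. The remaining terms give $\bar L$, because $\int_0^\infty x^{2m-2}e^{-\mu x}dx=(2m-2)!\,\mu^{-\nu}$. ∎

Choose symmetric matrices $H_l$ solving the Poisson equation

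$$H_l-\sum_kp_{lk}H_k=\mathcal S_l(\bar L)-\mathcal S(\bar L).$$

For a vector solution $y_t=Y_{t,\tau}y_\tau$ with deterministic $y_\tau$, define

$$V_t=y_t^T(L_t+a_tH_{\theta_t})y_t .$$

By Lemma 6.1, for large $t$,

$$c|y_t|^2\le V_t\le Ca_t^{-1}|y_t|^2.\tag{6.2}$$

**LEMMA 6.2.** *There is a deterministic sequence $\delta_t\to0$, independent of $\tau$ and $y_\tau$, such that for large $t$*

$$\big|EV_{t+1}-(1+\mu h_t)EV_t-a_tE[y_t^T(\mathcal T_\mu Q-Q)y_t]\big|\le\delta_t\big(h_tEV_t+a_tE|y_t|^2\big).$$

*Proof.* Write $y=y_t$ and $|x|_t^2=x^TL_tx$. Call a term negligible if it is $o(h_t|y|_t^2+a_t|y|^2)$ uniformly. We expand $|y_{t+1}|_{t+1}^2$ by (4.2) and condition on $\mathcal F_t$.

* The square of $e^{a_tA}y$ is given by (6.1).
* The cross term of $e^{a_tA}y$ and $\xi_{t+1}y$ has conditional mean zero.
* The square of $\xi_{t+1}y$ has conditional mean $a_t^2y^T\mathcal S_{\theta_t}(L_{t+1})y$. This equals $a_ty^T\mathcal S_{\theta_t}(\bar L)y$ up to a negligible term.
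* The square of $R_{t+1}y$ and its cross term with $\xi_{t+1}y$ are $O(a_t^2|y|^2)$, since $L_{t+1}=O(1/a_t)$.

For the remaining cross term, the Cauchy–Schwarz inequality gives the bound

$$2|e^{a_tA}y|_{t+1}|R_{t+1}y|_{t+1}\le Ca_t^{3/2}|y|_t|y|\le C(a_t/\epsilon_t)^{1/2}\big(h_t|y|_t^2+a_t|y|^2\big).$$

This is negligible because $m\ge2$.

Next, $y_{t+1}=(I+O(a_t))y$ and $a_{t+1}/a_t\to1$. So, up to a negligible term, $a_{t+1}y_{t+1}^TH_{\theta_{t+1}}y_{t+1}$ has conditional mean $a_t\sum_kp_{\theta_tk}y^TH_ky$. Adding the contributions and using the Poisson equation, we find that $E[V_{t+1}\mid\mathcal F_t]$ equals

$$(1+\mu h_t)|y|_t^2+a_ty^T\big(H_{\theta_t}+\mathcal S(\bar L)-Q\big)y$$

up to a negligible term. Finally, $\mathcal S(\bar L)=\mathcal T_\mu Q$ and $V_t=(1+O(a_t))|y|_t^2$. Taking expectations proves the lemma. ∎

*Proof of Theorem 3.2.* By (4.4), we must show that $\kappa_t^{-1}\log E|Y_t|^2\to\mu_*$.

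*Step 1. The upper bound.* Let $\mu>\mu_*$ and $Q=\sum_{k\ge0}\mathcal T_\mu^kI\succeq I$. Then $\mathcal T_\mu Q-Q=-I$. For large $t$, Lemma 6.2 gives

$$EV_{t+1}\le(1+(\mu+\delta_t)h_t)EV_t.$$

Apply this to each column of $Y_{t,\tau}$ and use (6.2). We obtain $\limsup_t\kappa_t^{-1}\log E|Y_t|^2\le\mu$, and we let $\mu\downarrow\mu_*$.

If $r=0$ and $\gamma>1/2$, Theorem 3.1(i) supplies the matching lower bound. From now on assume $r>0$.

*Step 2. An indefinite form.* Take $0<\mu<\mu_*$ such that $1$ is not an eigenvalue of $\mathcal T_\mu$. This excludes finitely many values. Let the symmetric matrix $Q$ solve

$$\mathcal T_\mu Q-Q=I.$$

We claim that $\mathcal K(Q)$ has a positive eigenvalue. Otherwise $\mathcal T_\mu Q\preceq0$. Then $X=-Q$ satisfies $X\succeq I$ and $\mathcal T_\mu X=X-I\preceq(1-c)X$ for some $c\in(0,1)$. Every symmetric matrix lies between two multiples of $X$, and $\mathcal T_\mu$ preserves order. Its spectral radius would then be less than one, contradicting $\mu<\mu_*$.

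Write $Q=Q_+-Q_-$ with $Q_\pm\succ0$. Choose $\eta\in(0,\mu)$ so small that

$$\mathcal T_{\mu+\eta}Q_+-\mathcal T_{\mu-\eta}Q_--Q\succeq\tfrac12I$$

and that, for some vector $y_*$,

$$y_*^T\big[(\mu+\eta)^{-\nu}\mathcal K(Q_+)-(\mu-\eta)^{-\nu}\mathcal K(Q_-)\big]y_*>0.\tag{6.3}$$

Let $V_t^\pm$ be the functions $V_t$ built from $(\mu\pm\eta,Q_\pm)$ and the same solution $y_t$. Put $D_t=E(V_t^+-V_t^-)$.

*Step 3. The lower bound.* Applying Lemma 6.2 twice gives

$$D_{t+1}\ge(1+\mu h_t)D_t+(\eta-\delta_t)h_tE(V_t^++V_t^-)+(\tfrac12-2\delta_t)a_tE|y_t|^2.$$

Hence $D_{t+1}\ge(1+\mu h_t)D_t$ for $t\ge\tau$ if $\tau$ is large. Take $y_\tau=y_*$. By (6.3) and Lemma 6.1, $D_\tau>0$ for large $\tau$. Now (6.2) yields

$$E|y_t|^2\ge ca_tEV_t^+\ge ca_tD_\tau\prod_{k=\tau}^{t-1}(1+\mu h_k).$$

Thus $\liminf_t\kappa_t^{-1}\log E|Y_t|^2\ge\mu$. Let $\mu\uparrow\mu_*$. ∎

## 7. Sample paths below the threshold

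Assume (A4) and choose a Jordan basis for $A$. A basis vector $e$ has *height* $j$ if $A^je\ne0=A^{j+1}e$. Exactly one basis vector $f$ has height $m-1$. After rescaling $v$ and $\ell$, we may assume that $v=A^{m-1}f$ and that $\ell^Ty$ is the $f$-coordinate of $y$. Let $\Pi$ be the coordinate projection onto $\ker A$, the span of the vectors of height zero.

Let $\Lambda_\epsilon$ multiply each basis vector of height $j$ by $\epsilon^{-j}$. For every matrix $X$,

$$\Lambda_\epsilon A\Lambda_\epsilon^{-1}=\epsilon A,\qquad\Lambda_\epsilon X\Lambda_\epsilon^{-1}=\epsilon^{1-m}\big(f\ell^TX\Pi+O(\epsilon|X|)\big).$$

Let $y_t$ be a column of $Y_{t,t_1}$ and put $x_t=\Lambda_{\epsilon_t}y_t$. We have

$$a_t\epsilon_t^{1-m}=h_t^{1/2},\qquad a_t^2\epsilon_t^{1-m}=o(h_t),\qquad \Lambda_{\epsilon_{t+1}}\Lambda_{\epsilon_t}^{-1}=I+O(1/t).$$

Hence (4.2) becomes

$$x_{t+1}=\Big(I+h_tA+h_t^{1/2}\big(f\ell^T\Xi_{\theta_t\theta_{t+1}}\Pi+\xi'_{t+1}\big)+o(h_t)\Big)x_t,\tag{7.1}$$

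where $\xi'_{t+1}=O(\epsilon_t)$ is a martingale difference and all bounds are deterministic.

Choose vectors $w_j$ with $\sum_jw_jw_j^T=\Pi^T\mathcal S(\ell\ell^T)\Pi$, and put $C_j=fw_j^T$. The limiting equation for (7.1) will be

$$dM_u=AM_u\,du+\sum_jC_jM_u\,dW_j(u),\qquad M_0=I,\tag{7.2}$$

with independent standard Brownian motions $W_j$.

**LEMMA 7.1.** *Under* (A4), *$\chi:=\chi_mr^{1/\nu}$ is positive. As the integer $T$ tends to infinity, $T^{-1}E\log|M_Tx|\to\chi$ uniformly over unit vectors $x$.*

The proof is in Appendix A.

*Proof of Theorem 3.3.* Fix $\eta>0$. Choose an integer $T$ such that $|T^{-1}E\log|M_Tx|-\chi|<\eta$ for all unit $x$. Starting from a large $\tau_0$, let $\tau_{k+1}$ be the first $t$ with $\sum_{j=\tau_k}^{t-1}h_j\ge T$. Then $\kappa_t\sim kT$ for $\tau_k\le t\le\tau_{k+1}$. Let $M^{(k)}$ be the transition matrix of (7.1) over this window.

*Step 1. Convergence in law.* Condition on $\theta_{\tau_k}=l$. Subtract $I$ from each factor of (7.1) in the window. Place these increments on $[0,T]$ at spacings proportional to $h_t$, and let $S_k$ be their partial sum process.

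For any function $g$ on the state space, geometric ergodicity shows that $\sum h_t(g(\theta_t)-\pi g)$, taken over any subinterval of the window, has second moment $O(\sum h_t^2)\to0$. Thus the predictable covariance of the martingale part of $S_k$ converges to that of $\sum_jC_jW_j$. The jumps tend to zero uniformly. The martingale functional central limit theorem [6, Theorem 7.1.4] gives

$$S_k(u)\Rightarrow uA+\sum_jC_jW_j(u).$$

We use the following case of [11, Theorem 5.4]. Suppose that $S_k\Rightarrow S$, and that $S_k$ is a martingale plus a finite variation process, whose expected quadratic variation and expected total variation, respectively, are bounded in $k$. Then the solutions of $dM=(dS_k)M_-$, $M_0=I$, converge in law to the solution driven by $S$. These bounds hold here, so $M^{(k)}\Rightarrow M_T$.

*Step 2. Moment bounds.* Each factor of (7.1), and also its inverse, equals $I$ plus a martingale difference of size $O(h_t^{1/2})$ plus $O(h_t)$. So the squared norm of a partial product in the window, divided by $\prod(1+Ch_t)$, is a nonnegative supermartingale. The same holds for the inverse product.

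Let $\Theta_k$ be the largest norm of these partial products and their inverses. The maximal inequality gives

$$P(\Theta_k>z\mid\mathcal F_{\tau_k})\le Cz^{-2}.\tag{7.3}$$

In particular, the variables $\log|M^{(k)}x|$, $|x|=1$, have uniformly bounded conditional second moments. Apply Step 1 along convergent sequences of unit vectors. It follows that

$$E[\log|M^{(k)}x|\mid\theta_{\tau_k}=l]\to E\log|M_Tx|$$

uniformly in $l$ and in unit $x$.

*Step 3. The growth rate.* The variables $\log(|x_{\tau_{k+1}}|/|x_{\tau_k}|)$ have bounded second moments. For large $k$, their conditional means lie within $2\eta T$ of $\chi T$. By the strong law for martingale differences, almost surely all limit points of $(kT)^{-1}\log|x_{\tau_k}|$ lie within $2\eta$ of $\chi$.

By (7.3) and the Borel–Cantelli lemma, $\log\Theta_k=O(\log k)$ almost surely. This controls the times inside each window. Since $\eta$ is arbitrary, $\kappa_t^{-1}\log|x_t|\to\chi$ almost surely.

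Finally, $\log|y_t|=\log|x_t|+O(\log t)$. The conclusion holds for every column, so (4.4) proves the theorem. ∎

## 8. Application to two families of networks

**8.1. An extremal network with two topologies.** Let $n\ge3$. Define $F$ by $(Fx)_1=x_1$ and $(Fx)_i=x_{i-1}$ for $i\ge2$. With $e_i$ the standard basis vectors, put

$$B_\pm=F+J-2I\pm\tfrac1ne_1(e_{n-1}-e_n)^T.$$

The signs are chosen independently with equal probabilities. Both matrices have zero row sums and nonnegative off-diagonal entries, and (A2)–(A3) hold.

Modulo constants, use the coordinates $y_i=x_{i+1}-x_i$, $1\le i\le n-1$. Then $J$ acts as zero, and $F$ acts as the shift $y\mapsto(0,y_1,\dots,y_{n-2})$. Hence

$$\lambda=2,\qquad m=n-1,\qquad v=e_m,\qquad \ell=e_1.$$

The random term acts as $\pm n^{-1}e_1e_m^T$. By (2.3), $r=n^{-2}$. Since $\ker A$ is spanned by $v$, (A4) holds.

*Proof of Corollary 3.4.* Changing $t_0$ changes $s_t$ by a constant and does not affect the series. Sufficiency follows from Theorem 3.1(ii) and $m\le n-1$. Necessity follows by applying Theorem 3.1(iii) to the network above. For $m=1$, condition (3.1) is already part of (A1). ∎

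For this network and $1/2<\gamma<\gamma_m$, Theorem 3.2 gives a correction of order $\kappa_t\asymp s_t^{(1-\gamma/\gamma_m)/(1-\gamma)}$. The power tends to $1-1/\nu$ as $\gamma\downarrow1/2$. Thus the power in Theorem 3.1(i) is optimal.

**8.2. De Bruijn networks with link failures.** Let the $n=2^m$ agents, $m\ge2$, be the words $x\in\{0,1\}^m$. Agent $x$ listens to $x^b=(x_2,\dots,x_m,b)$ for $b=0,1$.

The link states $\zeta_{x,b}(t)\in\{0,1\}$ are independent copies of an ergodic two-state chain with stationary mean $q\in(0,1)$ and second eigenvalue $\alpha\in(-1,1)$. Take $\theta_t=\zeta(t)$ and

$$(B_\zeta g)(x)=\frac12\sum_{b=0}^1\zeta_{x,b}\big(g(x^b)-g(x)\big).$$

**PROPOSITION 8.1.** *This network satisfies* (A2)–(A4), *with $\lambda=q$, block size $m=\log_2n$, and*

$$r=\frac{q^{2m-1}(1-q)}{n}\cdot\frac{1+\alpha}{1-\alpha}.$$

*For $a_t=t^{-\gamma}$, relation* (1.1) *therefore holds if $1-1/(2\log_2n)<\gamma\le1$. If $0<\gamma<1-1/(2\log_2n)$, the averaged rate fails by a stretched exponential factor, both in mean square and with probability one.*

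*Proof.* The product chain is ergodic and the de Bruijn digraph is strongly connected. We have $\bar B=q(F-I)$, where now $(Fg)(x)=\frac12\sum_bg(x^b)$.

Let $\psi_i(x)=(-1)^{x_i}$ and $\langle g,g'\rangle=n^{-1}\sum_xg(x)g'(x)$. The value $(F^kg)(x)$ is the average of $g$ over the words beginning with $x_{k+1},\dots,x_m$. Hence

$$F^m=J,\qquad F^{m-1}g=Jg+\langle\psi_1,g\rangle\psi_m.$$

Modulo constants, $A=qF$ is nilpotent. Moreover $A^{m-1}=v\ell^T$, where $v=\psi_m$ and $\ell^Tg=q^{m-1}\langle\psi_1,g\rangle$.

Each link has asymptotic variance $q(1-q)(1+\alpha)/(1-\alpha)$. Independence of the links and (2.3) give

$$\sigma^2(g)=\frac{q^{2m-1}(1-q)}{4n^2}\cdot\frac{1+\alpha}{1-\alpha}\sum_{x,b}\big(g(x^b)-g(x)\big)^2.$$

This is positive for every nonconstant $g$, which proves (A4). For $g=\psi_m$ the sum equals $4n$, which gives $r$. The remaining assertions follow from Theorems 3.1–3.3. ∎

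## 9. Concluding remarks

Under the assumptions of [10], and with invertible factors, the mean square error of the backward products decays as $e^{-(2\lambda+o(1))s_t}$ and never faster than a constant times $e^{-2\lambda s_t}$. The finer prediction of the averaged dynamics is valid on all networks with a given $m$ exactly under (3.1).

We have not determined the size of the correction at $\gamma=\gamma_m$, where failure of (1.1) is proved only for i.i.d. switching with $r>0$. When $r=0$, a correction of order smaller than $\kappa_t$ remains possible. The sample path law is established only under (A4).

## Appendix A.

We use two results on products of i.i.d. invertible matrices $g$ with $E\log^+|g^{\pm1}|<\infty$.

(F) [7] Suppose that $\det g=1$, and that the group generated by the support is unbounded and preserves no finite union of nonzero proper subspaces. Then the top Lyapunov exponent is positive, and it is the almost sure growth rate of each nonzero vector.

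(FK) [8] There is a deterministic subspace, invariant under the support, whose nonzero vectors have growth rate below the top exponent, while each vector outside it almost surely grows at the top rate. For block triangular matrices, the top exponent is the largest of those of the diagonal blocks.

*Proof of Lemma 7.1.* For integer $T$, the matrix $M_T$ is a product of $T$ independent copies of $M_1$. Both $M_u$ and its inverse solve linear Itô equations with constant coefficients, so they have finite second moments.

*Step 1. The support.* Since $\Pi f=0$, we have $w_j^Tf=0$ and thus $C_iC_j=0$. Put $X_u=\sum_jC_jW_j(u)$. Itô's formula shows that $M_u=(I+X_u)\tilde M_u$, where

$$\frac{d\tilde M_u}{du}=(I-X_u)A(I+X_u)\tilde M_u,\qquad\tilde M_0=I.$$

As $A$ and $X_u$ are nilpotent, $M_u$ has determinant one on every subspace invariant under $A$ and all $C_j$. Also, $M_1$ is a continuous function of the Brownian path.

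The zero path shows that $e^A$ is in the support of $M_1$. Paths that stay at zero until just before time one and then move linearly show that $(I+C_j)e^A$ is in the support. Hence the group generated by the support contains the unipotent matrices $e^A$ and $I+C_j$.

If a unipotent matrix permutes finitely many subspaces, some positive power of it preserves each of them. So does its logarithm, which is a polynomial in that power. Therefore every maximal subspace in a finite union preserved by the group is invariant under $A$ and all $C_j$.

*Step 2. The growth rates.* The space $\mathcal V=\operatorname{span}(f,Af,\dots,A^{m-1}f)$ is invariant under $A$ and all $C_j$. Any nonzero subspace with this property contains some nonzero $y\in\ker A$. By (A4), $\sum_j(w_j^Ty)^2=\sigma^2(y)>0$. So the subspace contains $f$, and hence all of $\mathcal V$.

Thus (F) applies on $\mathcal V$. In the basis $A^{m-1}f,\dots,Af,f$, equation (7.2) on $\mathcal V$ is (3.2) with $\sqrt r\,W$ in place of $W$. It is obtained from (3.2) by replacing $z_k(u)$ with $c^{k-1}z_k(cu)$, where $c=r^{1/\nu}$. Consequently every nonzero vector of $\mathcal V$ grows at rate $\chi=\chi_mr^{1/\nu}$, and $\chi>0$.

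Modulo $\mathcal V$, the matrix $M_u$ acts as $e^{uA}$, which grows at most polynomially. By (FK), the top exponent on the whole space is $\chi$. If the exceptional subspace in (FK) were nonzero, it would contain $\mathcal V$, which is impossible. So every nonzero vector grows at rate $\chi$ almost surely.

The variables $T^{-1}\log|M_Tx|$, $|x|=1$, are bounded in $L^2$ uniformly in $T$ and $x$. Their expectations therefore tend to $\chi$ for each $x$.

*Step 3. Uniformity.* Let $x_k$ be unit vectors and let $T_k\to\infty$ be integers. Average the laws of $M_jx_k/|M_jx_k|$ over $0\le j<T_k$. Along a subsequence, these averages converge to a stationary law $\varpi$ of the induced Feller chain on the sphere. The function $x\mapsto E\log|M_1x|$ is continuous, so along this subsequence

$$\frac1{T_k}E\log|M_{T_k}x_k|\to\int E\log|M_1x|\,\varpi(dx).$$

By stationarity, the right side equals $\int T^{-1}E\log|M_Tx|\,\varpi(dx)$ for every positive integer $T$. By Step 2 and bounded convergence, it equals $\chi$. Since the sequences were arbitrary, the convergence is uniform. ∎
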